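# A Function-Counting Theorem for Nonlinearly Parametrized Surfaces, with Applications to the Capacity of Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper finds the largest number of dichotomies that a tame family of decision surfaces with $d$ real parameters can separate on almost every set of $N>d$ patterns. Tame means definable in an o-minimal structure, which includes threshold, rectifier, and logistic networks of any depth. The number is $2^dC(N-d,d+1)$, where $C$ is Cover's counting function. Thus the best separating capacity that holds for all pattern densities is asymptotically three patterns per parameter. In fixed input dimension, fully connected rectifier networks with three hidden layers attain it.

A different constant appears at finite precision. Suppose that the patterns are $B$-bit integers, with $B/N\to\infty$ and $\log B=o(N)$. On the least favorable such patterns, rectifier networks of unrestricted architecture have a capacity of $3.543\ldots$ randomly labeled patterns per weight. Finally, the best distribution-free tradeoff between parameters and errors is found for tame families.

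## I. Definitions and History of Capacity Theorems

Let the patterns be vectors in Euclidean space $E^n$. A *family of decision surfaces* consists of a parameter set $\Theta$ and a set $F\subset\Theta\times E^n$. The parameter $\theta$ gives the label 1 to the points of $F_\theta=\{x:(\theta,x)\in F\}$ and the label 0 to all other points. A dichotomy $\sigma\in\{0,1\}^N$ of $x_1,\dots,x_N$ is *separable* if some $\theta$ produces it.

Cover [1] treated the surfaces $w\cdot\phi(x)=0$, which are linear in their parameters. With $d+1$ weights, of which one only sets the scale, they separate exactly

$$C(N,d+1)=2\sum_{k=0}^{d}\binom{N-1}{k}\tag{1}$$

dichotomies of any $N$ patterns in $\phi$-general position. This gives a capacity of two patterns per degree of freedom, whatever the configuration. We ask how much can be guaranteed, independently of the configuration, when the parameters enter nonlinearly.

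Some restriction is necessary, since the one-parameter family $\sin\theta x>0$ separates every dichotomy of almost every finite set. We call a family *tame* if $\Theta$ and $F$ are definable in an o-minimal expansion of the real field [14]. This covers every family specified by a finite formula built from arithmetic, comparisons, exponentials, and real quantifiers [15]. The family has $d=\dim\Theta$ *degrees of freedom*, so that finitely many discrete choices cost nothing.

Only the following standard properties of definable sets are needed [14, Chs. 1, 3, 4].

*Property 1:* Boolean operations, products, projections, and the formation of boundaries of fibers preserve definability.

*Property 2:* The boundary of a definable subset of $E^n$ has dimension less than $n$. A set whose fibers have dimension at most $k$, over a base of dimension $d$, has dimension at most $d+k$. Projection does not increase dimension. A subset of $E^m$ of dimension less than $m$ has empty interior.

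*Property 3:* Finitely many definable subsets of $E^m$ can be written as unions of cells of one finite cylindrical decomposition. In such a decomposition, the cells of $E^k$ above a cell of $E^{k-1}$ are the graphs of finitely many ordered continuous functions and the bands that these graphs bound.

The closest earlier result is due to Sontag [4]. He showed that a tame family with $d$ parameters cannot separate *all* dichotomies on a dense set of $N$-tuples unless $N\le 2d+1$, and that this bound is attained. His theorem concerns the worst dichotomy, whereas Cover's capacity concerns a random one. Kowalczyk [3] obtained the bound $C(N,nh+1)$, on an open set of configurations, for networks whose first layer has $h$ threshold units. A recent extension of (1) to low-dimensional data [13] retains linearity in the parameters.

Constructions that store a number of patterns proportional to the number of weights were given by Baum [2] and others [7]–[10]. Well separated patterns can be stored with far fewer weights [11]. Siegel [12] showed that order $N$ weights are again necessary when the separation is exponentially small in $N$.

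We shall find the exact counterpart of (1), together with the sharp constants for random dichotomies. The dimension count in Theorem 1 is Sontag's. It is combined here with a configuration in which that count applies to all choices of disjoint adjacent pairs at once. A related fact is known in model theory: in an o-minimal structure, $d$ parameters cut an indiscernible sequence in at most $d$ places [16], [17].

Every capacity below is a guarantee over a class of configurations or densities. On a particular favorable configuration a nonlinear family may do much better [6], [11].

## II. Separability by Tame Surfaces

A *change* in a binary word $\sigma$ is a pair $\{i,i+1\}$ with $\sigma_i\ne\sigma_{i+1}$. Let $\mathcal L(N,d)$ be the set of words of length $N$ that do not have $d+1$ pairwise disjoint changes, and let $M(N,d)$ be its size. Let $H$ be the *step* function, equal to 1 on $s\ge0$ and 0 elsewhere. Let $D$ be the *pulse* function, equal to 1 at $s=0$ and 0 elsewhere.

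*Lemma 1:* Every $\sigma\in\mathcal L(N,d)$ can be written as

$$\sigma_i=\sigma_1+\sum_{m=1}^{k}e_m(i-i_m),\tag{2}$$

where $k\le d$, $i_1<\dots<i_k$, and $e_m\in\{\pm H,\pm D\}$. Omitting the pulses from (2) leaves a binary word. For $N>d$,

$$M(N,d)=2^{d+1}\sum_{k=0}^{d}\binom{N-d-1}{k}=2^d\,C(N-d,d+1).\tag{3}$$

*Proof:* Read the word from the left and cut it into blocks, each consisting of a nonempty constant run followed by one opposite symbol. A constant tail, possibly empty, remains. Each block ends with a change, and every change contains the last position of some block. Hence the number of blocks equals the largest number of disjoint changes.

Let $i_m$ be the last position of the $m$th block. Use a pulse there if the next symbol returns to the value of the run, and a step otherwise. This gives (2).

In an infinite random word, the block lengths are $1+G_1,1+G_2,\dots$, where the $G_j$ are independent waiting times for a head in fair coin tossing. The first $N$ symbols contain at most $d$ complete blocks exactly when $G_1+\dots+G_{d+1}>N-d-1$. This is the event that $N-d-1$ tosses give at most $d$ heads. Multiplying its probability by $2^N$ gives (3).

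The next lemma supplies the scales on which the patterns will be placed.

*Lemma 2:* Let $Z\subset E^n\times E^m$ be definable with empty interior, and let $U\subset E^n$ be open and nonempty. There exist a closed cube $K\subset U$, an open set $G$ disjoint from $Z$, and positive numbers $\tau_1,\tau_2,\dots$ with the following properties. The side of $K$ is at least $4\tau_1$, each $\tau_{p+1}\le\tau_p/2$, and

$$K\times\prod_{k=1}^{m}[\tau_{p_k+1},\,2\tau_{p_k}]\subset G\tag{4}$$

whenever $p_{k+1}\ge p_k+2$ for all $k$.

*Proof:* Write the coordinates as $(z,s_1,\dots,s_m)$, and shrink $U$ to an open cube. Apply Property 3 to $Z$, to $U\times E^m$, and to the hyperplanes $s_k=0$ and $s_k=1$. Choose an open cell $G_0\subset U$. Above $G_{k-1}$, take the band immediately over $s_k=0$. It has the form

$$G_k=\{(y,s_k):y\in G_{k-1},\ 0<s_k<f_k(y)\},$$

with $f_k$ positive and continuous. The cell $G=G_m$ is open, so it is not contained in $Z$ and is therefore disjoint from $Z$. Let $K\subset G_0$ be a closed cube of positive side.

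Call a product of the form (4), with only $k$ interval factors, a *$k$-box*. We choose the $\tau_p$ successively so that every $k$-box lies in $G_k$. When $\tau_p$ is to be chosen, only finitely many boxes can be formed from the earlier numbers. Each is compact, so $f_{k+1}$ has a positive minimum on each such $k$-box with $k<m$. Choose $2\tau_p$ below all these minima, and small enough to meet the two stated inequalities.

In any $k$-box, the first $k-1$ intervals are formed from numbers chosen before $\tau_{p_k}$. Thus $2\tau_{p_k}<f_k$ on that $(k-1)$-box, and the $k$-box lies in $G_k$. This completes the induction.

*Theorem 1 (Function-Counting Theorem for Tame Families):* Let a tame family have $d$ degrees of freedom, and let $U\subset E^n$ be open and nonempty. For every $N$ there is a nonempty open set of configurations $(x_1,\dots,x_N)\in U^N$ on which every separable dichotomy belongs to $\mathcal L(N,d)$. For $N>d$, at most $2^dC(N-d,d+1)$ dichotomies of such a configuration are separable.

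*Remarks:* Neighboring patterns with opposite labels force the surface to pass between them, and $d$ parameters cannot meet $d+1$ independent demands of this kind. Two changes that share a pattern need not be independent demands. The configuration below makes disjoint changes independent.

*Proof:* Let $Z$ be the set of tuples $(z_0,\dots,z_d)$ lying on the boundary of a single $F_\theta$. By Properties 1 and 2, $Z$ is definable and

$$\dim Z\le d+(d+1)(n-1)<n(d+1).\tag{5}$$

Hence $Z$ has empty interior.

Describe a tuple by $z_0$ and the $m=nd$ differences $(z_{k+1}-z_k)_j$. List the differences with $j=1$ first, in order of increasing $k$, then those with $j=2$, and so on. Apply Lemma 2 in these coordinates. Let $x_1$ be the center of $K$, and put

$$(x_{i+1}-x_i)_j=\tau_{(j-1)(N-1)+i},\qquad 1\le i<N,\quad 1\le j\le n.\tag{6}$$

All the $x_i$ lie in $K$.

Take disjoint pairs $\{i_k,i_k+1\}$, $k=0,\dots,d$, in increasing order, and any points $z_k$ on the segments $[x_{i_k},x_{i_k+1}]$. The polygonal path from $z_k$ to $z_{k+1}$ contains the whole of step $i_k+1$ and no step earlier than $i_k$. Therefore

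$$\tau_{p+1}\le(z_{k+1}-z_k)_j\le2\tau_p,\qquad p=(j-1)(N-1)+i_k.$$

In the chosen order of coordinates, successive values of $p$ increase by at least 2. By (4), the product of the $d+1$ segments lies in $G$.

There are finitely many such products, each is compact, and $G$ is open. The same inclusion therefore holds for all configurations near (6).

Suppose that some $\theta$ produced $d+1$ disjoint changes on one of these configurations. Each of the corresponding segments would contain a boundary point of $F_\theta$. These points would form a tuple in $Z\cap G$, which is empty. The theorem follows from Lemma 1.

Since $M(N,d)=2^N$ exactly when $N\le2d+1$, Theorem 1 contains Sontag's bound.

## III. Families That Attain the Bound

*Theorem 2:* There is a semialgebraic family with $d$ degrees of freedom that separates exactly $M(N,d)$ dichotomies of any $N$ patterns with distinct first coordinates.

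*Proof:* Place at most $d$ markers on the first coordinate axis. Give an arbitrary label to each marker and to each remaining open interval, and classify a pattern by its first coordinate.

Order the patterns by this coordinate. The closed interval spanned by any change contains a marker, so every separable word is in $\mathcal L(N,d)$. Conversely, (2) shows that each word in $\mathcal L(N,d)$ is obtained by placing markers at patterns $i_1,\dots,i_k$.

We call this the *marker family*. Ordinary networks are asymptotically just as efficient.

A *rectifier network* is a feedforward circuit whose hidden units compute $\max(0,\cdot)$ of an affine function of their inputs. Its output unit is affine, and the label is 1 when the output is positive. The number of *weights* is the number of connections plus the number of biases.

*Theorem 3:* For every $n$ and $d\ge1$ there is a fully connected rectifier architecture with three hidden layers and $d+O(nd^{2/3})$ weights that separates at least $M(N,d)$ dichotomies of any $N$ distinct patterns in $E^n$.

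*Proof:* As in [7] and [8], the first layer divides the patterns into groups. Choose a linear function $t$ that takes distinct values $t_1<\dots<t_N$ on the patterns. Put $b=\lceil d^{1/3}\rceil$ and $a=\lceil d/2b\rceil$.

Given $\sigma\in\mathcal L(N,d)$, use (2) to write

$$\sigma_i=\sigma_1+\sum_m e_m(t_i-z_m),\qquad z_m=t_{i_m}.$$

Add pulses at distinct points beyond $t_N$ until there are $2ab$ markers $z_m$. Choose disjoint closed intervals $J_1,\dots,J_a$, each containing $2b$ markers, which together contain all the $t_i$. On $J_k$, the term $\sigma_1$ and the terms from markers outside $J_k$ sum to a constant $c_k\in\{0,1\}$.

Divide the markers in $J_k$ into $b$ pairs. A pair $z<z'$, with functions $e$ and $e'$, has one of 16 types, numbered $r=1,\dots,16$. For the $j$th pair define, on $J_k$,

$$g_j(t)=Lr+\frac{t-z}{z'-z}.\tag{7}$$

Take $L>6$ so large that the fraction always has magnitude at most $L/3$ on $J_k$. Also put $g_0=c_k$ on $J_k$. Interpolate linearly between the intervals.

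All of $g_0,\dots,g_b$ are then affine combinations of the same $2a$ rectifier units, one for each endpoint of an interval. These units form the first hidden layer. The $g_j$ are nonnegative on the patterns, so a second layer of $b+1$ units passes them on unchanged.

Next define one function $\psi$. On the window $|s-Lr|\le L/3$ belonging to type $r=(e,e')$, set

$$\psi(s)=e(s-Lr)+e'(s-Lr-1).$$

Since $e$ and $e'$ depend only on the signs of their arguments, (7) gives $\psi(g_j(t))=e(t-z)+e'(t-z')$ on $J_k$.

Only finitely many arguments $g_j(t_i)$ occur. We may therefore replace each jump of $\psi$ by a short linear piece without altering its value at any of them, and interpolate linearly between windows. The result is continuous and piecewise linear, with at most eight breakpoints per window. It is an affine combination of at most 128 rectifier units.

A third layer of $128b+1$ units and an output unit can now compute

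$$g_0+\sum_{j=1}^b\psi(g_j)-\tfrac12,$$

which equals $\sigma_i-\tfrac12$ at the $i$th pattern. Counting all connections between consecutive layers, the number of weights is

$$2a(n+1)+(b+1)(2a+1)+O(b^2)=d+O(nd^{2/3}).$$

*Remarks:* Three hidden layers are necessary for a result that covers all distinct patterns. On a line, a fully connected network with two hidden layers of widths $h_1$ and $h_2$ has at most $h_1+h_2(h_1+1)$ breakpoints. If it has $W$ weights, its label therefore changes at most $W$ times. It separates at most $C(N,W+1)$ dichotomies of collinear patterns.

## IV. Random Patterns and Separating Capacity

Let $N>d$ patterns be drawn independently from a density, and let them receive independent fair labels. Put

$$Q(N,d)=2^{-N}M(N,d)=\left(\tfrac12\right)^{N-d-1}\sum_{k=0}^{d}\binom{N-d-1}{k}.\tag{8}$$

*Theorem 4:* Over tame families with $d$ degrees of freedom and densities on $E^n$,

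$$\max_{\text{families}}\ \inf_{\text{densities}}\ \Pr\{\text{the dichotomy is separable}\}=Q(N,d).\tag{9}$$

*Proof:* The marker family has probability $Q(N,d)$ under every density.

For any tame family, apply Theorem 1 with a large number $N'$ of patterns. Choose disjoint balls $V_1,\dots,V_{N'}$ whose product lies in the resulting open set. Draw each pattern uniformly from a uniformly chosen ball. With probability at least $1-N^2/N'$, the patterns fall in different balls. They can then be completed to a configuration in that open set.

A subsequence of a word in $\mathcal L(N',d)$ has at most $d$ disjoint changes, because disjoint changes of the subsequence span disjoint intervals, each containing a change of the full word. The probability of separability is therefore at most $Q(N,d)+N^2/N'$. Let $N'\to\infty$.

From (8) we have $Q(3d+2,d)=\tfrac12$. The central limit theorem gives

$$Q\bigl(\lfloor3d+\alpha\sqrt{2d}\rfloor,\,d\bigr)\longrightarrow\Phi(-\alpha),\tag{10}$$

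where $\Phi$ is the normal distribution function. The greatest distribution-free capacity of a tame family is thus asymptotically $3d$. By Theorem 3, rectifier networks with $W$ weights attain $(3-o(1))W$ in fixed input dimension.

The gain over Cover's $2d$ comes from the pulses, which isolate a single point at the cost of one parameter. It disappears when the patterns have extent.

*Theorem 5:* For every tame family with $d$ degrees of freedom and every $N$, there are $N$ disjoint boxes with nonempty interiors of which at most $C(N,d+1)$ dichotomies are separable. Here each box must receive one label throughout.

*Proof:* Take the configuration (6) with $2N$ points. Let the $i$th box be the axis-parallel box with opposite corners $x_{2i-1}$ and $x_{2i}$. These boxes have disjoint projections on the first axis.

A change between boxes $i$ and $i+1$ is a change at $\{2i,2i+1\}$, and these pairs are disjoint. There can thus be at most $d$ such changes. The number of words with at most $d$ changes is $C(N,d+1)$.

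Polynomials of degree at most $d$ in the first coordinate attain this count on any boxes with disjoint projections on that axis. For such patterns, no tame family has a better guarantee than Cover's formula.

## V. Patterns of Finite Precision

The scales in (6) may decrease extremely fast. We now bound the precision of the patterns, taking $n=1$.

Let $w(N,B)$ be the least $W$ with the following property: for every set of $N$ integers in $[0,2^B]$, at least half of the dichotomies are separable by rectifier networks with at most $W$ weights. The architecture is unrestricted and may depend on the dichotomy. We assume $2^B\ge N$. Define

$$\kappa=\sum_{k=1}^{\infty}2^{\,1-k-2^k}=\frac14+\frac1{32}+\frac1{1024}+\cdots,\qquad \frac1\kappa=3.543\ldots\tag{11}$$

*Theorem 6:* Let $N\to\infty$.

1) If $B=o(N)$, then $w(N,B)=o(N)$.
2) If $B/N\to\infty$ and $\log B=o(N)$, then $w(N,B)=(\kappa+o(1))N$.
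3) With no bound on precision, $\sup_B w(N,B)=(\tfrac13+o(1))N$.

Part 1 follows from the known technique of extracting bits from a weight [6], [11], and is included to locate the transition. Part 2 requires two lemmas.

Consider a binary tree whose leaves carry labels. Call a node *mixed* if both labels occur below it, and *critical* if it is mixed and neither child is. Critical nodes have disjoint sets of leaves. Every mixed node has a critical node at or below it.

*Lemma 3:* Give the $N$ leaves of a binary tree independent fair labels, and let $m$ be the number of critical nodes. Then $E(m)\le\kappa N$. For the complete tree of height $h$,

$$E(m)=N\sum_{k=1}^{h}2^{\,1-k-2^k}.\tag{12}$$

For any tree or forest, $\Pr\{|m-E(m)|\ge\epsilon N\}\le2e^{-2\epsilon^2N}$.

*Proof:* An internal node with $s$ leaves is critical with probability $2^{1-s}$. This gives (12).

For the general bound, put $R(s)=\sum_{k\ge1}2^{\,1-k-2^ks}$. This function is positive and convex. It satisfies $R(1)=\kappa$ and $2R(s/2)=2^{1-s}+R(s)$. Hence

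$$R(a)+R(b)\ge2^{\,1-(a+b)}+R(a+b).$$

Induction on the tree now gives $E(m)\le\kappa N-R(N)$.

Changing one label alters $m$ by at most one. Indeed, only the ancestors of that leaf are affected, and at most one of them is critical at a time. The last assertion is therefore the bounded differences inequality [19].

*Lemma 4:* There is an absolute constant $c$ such that rectifier networks with at most $W$ weights separate at most $(2^{cW}S)^W$ dichotomies of any $S$ points on the line. The label assigned by one such network changes at most $2^{W+1}$ times along the line.

*Proof:* There are $2^{O(W\log W)}$ architectures. Fix one. For each input point and each of the at most $2^W$ patterns of active units, the affine input to every unit is a polynomial of degree at most $W$ in the weights. The signs of these at most $SW2^W$ polynomials determine all the labels.

Now $s\ge W$ polynomials of degree at most $\Delta$ in $W$ variables have at most $(8e\Delta s/W)^W$ sign vectors [5], [18]. This proves the first claim.

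For fixed weights, each pattern of active units occupies an interval on which the output is affine. This proves the second claim.

*Proof of Theorem 6, lower bound in part 2:* As in [12], the argument plays close groups of patterns against a count of sign vectors. Fix $0<\epsilon<\kappa$, and choose $h$ so that the sum in (12) exceeds $\kappa-\epsilon/4$. Form $\lfloor N/2^h\rfloor$ complete trees of height $h$.

Place their nodes at random as follows, with $T$ an integer to be chosen.

- A node of height $k$ occupies a block of $(2T)^k$ consecutive integers.
- Each root is assigned $T$ blocks of its own and chooses one uniformly.
- The block of an internal node is split into $2T$ equal blocks. The left child chooses uniformly among the first $T$, and the right child among the last $T$.

All choices are independent. The leaves are the patterns, and the fewer than $2^h$ remaining patterns are placed to their right. Every pattern has $O(h\log T+\log N)$ bits.

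By Lemma 3, a random dichotomy has $m\ge(\kappa-\epsilon/2)N$ critical nodes with probability tending to one. Fix such a dichotomy. Condition on all choices except those made by its critical nodes. There remain $T^m$ equally likely placements, and together they use a set $X$ of at most $NT$ possible points.

A separating network must give both labels to the leaves below each critical node. By Lemma 4, a labeling of $X$ produced by a network with $W$ weights can do this for at most $2^{W+1}$ of the $T$ disjoint blocks available to that node. For $W=\lfloor(\kappa-\epsilon)N\rfloor$, the probability that some network succeeds is therefore at most

$$(2^{cW}NT)^W\left(\frac{2^{W+1}}{T}\right)^m\le2^{c'N^2}\,T^{-\epsilon N/2},\tag{13}$$

where $c'$ is an absolute constant. This tends to zero for $T=2^{\lceil4c'N/\epsilon\rceil}$.

By averaging, some fixed placement has only a fraction $o(1)$ of its dichotomies separable. It uses $O_\epsilon(N)$ bits, so it is admissible when $B/N\to\infty$.

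*Proof of the upper bound in part 2:* Let $t_1<\dots<t_N$ be the patterns. Build a binary tree by splitting the set at a largest gap and repeating on each side. Choose one pattern below each critical node and call it an *anchor*. By Lemma 3, the number $m$ of anchors is at most $(\kappa+o(1))N$ with probability tending to one, uniformly over the configurations. We shall spend one weight on each anchor and $o(N)$ weights on everything else.

Consider a change across the gap $(t_i,t_{i+1})$, of length $\gamma$. The node split at this gap is mixed, so it contains an anchor. It has no larger gap, so its span is less than $N\gamma$. Thus it contains either the nearest anchor to the left of the gap or the nearest to the right. Call this anchor $a$.

Choose $e$ with $2^e\le\gamma<2^{e+1}$. There is an integer $k$ such that

$$t_i<a+k2^e\le t_{i+1},\qquad |k|\le2N,\quad 0\le e\le B.\tag{14}$$

Given its anchor, this threshold is specified by $\ell=O(\log N+\log B)$ bits. The dichotomy is obtained by reversing the label at each threshold.

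Divide the changes into consecutive groups of $b$, the last possibly smaller, and divide the line into corresponding intervals. For each group, list the anchors it uses. There are at most $b$ of them, and at most two do not lie between the first and last gaps of the group. The lists therefore have total length $m+O(N/b)$.

Encode the remaining description of each group as one integer of $O(b\ell)$ bits. This description consists of the initial label, the number of changes, and, for each change, the values $k$ and $e$ and the position of its anchor in the list.

The network first computes the indicator of each interval, using $O(N/b)$ weights in all. From these indicators, $b$ units compute the listed anchors of the current group. This takes one connection per list entry. One further unit computes the integer code of the group.

The decoding circuit is shared by all groups. On integers, with $[u]_+=\max(0,u)$, a comparison is given by

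$$\mathbf 1\{u\ge v\}=[u-v+1]_+-[u-v]_+ .$$

For a bit $\beta$ and $0\le u\le L$, their product is

$$\beta u=[u-L(1-\beta)]_+ .$$

Signed integers are carried as differences of nonnegative ones. The costs of decoding are then as follows.

- Each bit of the code is extracted by a comparison and a subtraction, using $O(1)$ weights.
- Selecting an anchor takes $O(b)$ weights.
- Multiplying by $2^e$ takes $O(\log B)$ weights. For each binary digit $e_j$ of $e$, replace $u$ by $u+(2^{2^j}-1)e_ju$.
- Comparing the input with (14) and updating the label takes $O(1)$ weights.

The total number of weights is

$$m+O(N/b+b^2+b\ell).\tag{15}$$

Since $\ell=o(N)$, letting $b\to\infty$ slowly makes this $m+o(N)$.

*Proof of parts 1 and 3:* For part 1, omit the anchors and write the thresholds themselves into the group codes. The cost is $O(N/b+bB)$, which is $o(N)$ for $b=\lceil\sqrt{N/B}\rceil$.

For part 3, Theorem 3 and $Q(3d+2,d)=\tfrac12$ give the upper bound. For the lower bound, note that the networks with at most $W$ weights form a tame family with at most $W$ degrees of freedom. If $N>3W+2$, Theorem 1 gives an open set of configurations in $(0,1)^N$ with fewer than half of their dichotomies separable. This set contains a configuration of distinct dyadic rationals. Rescaling them to integers does not affect separability.

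## VI. Capacity with Errors

Let $\mathcal E(N,d)$ be the Hamming distance from a random word to $\mathcal L(N,d)$. On the configurations of Theorem 1, a tame family with $d$ degrees of freedom makes at least this many errors. The families of Section III make no more on any configuration to which Theorems 2 and 3 apply. Thus $\mathcal E$ is the best error count that can be guaranteed.

*Theorem 7:* If $N\to\infty$ and $d/N\to\rho\in(0,\tfrac13]$, then $\mathcal E(N,d)/N$ converges in probability to

$$\delta(\rho)=\max_{h=2,3,\dots}\ \frac h2\left(\frac1{h+1}-\rho\right).\tag{16}$$

If $H_2$ is the binary entropy in bits, then $1-H_2(\delta(\rho))\le3\rho$, with equality only at $\rho=\tfrac13$.

*Proof:* The argument is a discrete form of the decomposition of a random path at its $h$-extrema [20]. Write the labels as $\pm1$. Let $Y_0=0$, and let $Y_i$ be $Y_{i-1}+\sigma_i$ clipped to $[0,h]$. Then

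$$\sigma_i=Y_i-Y_{i-1}+\xi_i,$$

where $\xi_i=\sigma_i$ if the step is blocked by an endpoint, and $\xi_i=0$ otherwise. The chain $Y$ has the uniform stationary distribution on $\{0,\dots,h\}$. Hence $\sum|\xi_i|=N/(h+1)+o(N)$ in probability.

Let $\omega$ be a word with $s$ changes. Summing over its $s+1$ runs gives

$$\sum_i\sigma_i\omega_i\le\sum_i|\xi_i|+h(s+1).\tag{17}$$

Thus $\omega$ makes at least $\frac h2\bigl(\frac N{h+1}-s\bigr)-o(N)$ errors.

By Lemma 1, a member of $\mathcal L(N,d)$ differs in $r$ places from a word with $s$ changes, where $r+s\le d$. For $h\ge2$, the $r$ pulses save at most $hr/2$ errors. This proves the lower bound in (16).

For the upper bound, let $\omega_i$ be the sign of the first blocked step at or after time $i$. Keep $\omega$ constant after the last blocked step. Then $\omega_i\xi_i=|\xi_i|$ for every $i$. On each run of $\omega$ other than the first and last, $Y$ moves from one endpoint to the other in the direction of that run. Hence (17) is an equality up to $O(h)$.

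The mean time for the chain to advance from $j$ to $j+1$ is $2(j+1)$. The mean time from a blocked step at one endpoint to the first blocked step at the other is therefore $(h+1)(h+2)$. By the law of large numbers, the fractions of changes and of errors tend to

$$(\rho_h,\delta_h)=\left(\frac1{(h+1)(h+2)},\ \frac h{2(h+2)}\right).\tag{18}$$

This point lies on the lines indexed by $h$ and $h+1$ in (16). The point $(\tfrac13,0)$ is attained by (8) and lies on the line indexed by 2. Using two neighboring constructions on consecutive portions of the word attains every point between them, at the cost of one more change. Since $\delta$ is continuous, this proves (16).

For the last assertion, put $x=1-2\delta_h=2/(h+2)\le\tfrac12$. The power series of the entropy gives

$$1-H_2(\delta_h)\le\frac{x^2}{2\ln2}\left(1+\frac{x^2}3\right).$$

Consequently

$$\frac{1-H_2(\delta_h)}{\rho_h}\le\frac2{\ln2}\left(1-\frac x2\right)\left(1+\frac{x^2}3\right)<3.$$

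The function $1-H_2(\delta)-3\rho$ is convex along each segment of (16). It is negative at every vertex (18) and zero at $(\tfrac13,0)$. The assertion follows.

The quantity $N(1-H_2(\delta))$ is the information needed to reproduce $N$ fair labels with error rate $\delta$. Allowing errors therefore does not raise the guaranteed storage above three bits per parameter.

## VII. Conclusions

The function-counting theorem has an exact counterpart for tame nonlinear families. With $d$ degrees of freedom, the largest count that can hold for almost every configuration is $2^dC(N-d,d+1)$. Rectifier networks with three hidden layers reach this count with asymptotically $d$ weights in fixed input dimension. Table I collects the resulting capacities.

**TABLE I**

*Asymptotic guaranteed capacity for random dichotomies*

| Surfaces | Patterns | Patterns per parameter |
|---|---|---|
| Linear in the parameters [1] | Any points in $\phi$-general position | 2 |
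| Best tame family | Any boxes with disjoint projections on the first axis | 2 |
| Best tame family | Points from any density | 3 |
| Rectifier networks of Theorem 3 | Any distinct points, fixed dimension | 3 |
| All rectifier networks | Any $B$-bit integers, $B/N\to\infty$, $\log B=o(N)$ | $3.543\ldots$ |
| All rectifier networks | Any $B$-bit integers, $B=o(N)$ | unbounded |

The upper bounds come from strongly clustered configurations. They do not limit the capacity under a prescribed density such as the Gaussian. The constructions use real weights of unrestricted precision. We have not determined $w(N,B)$ asymptotically when $B$ is proportional to $N$, nor the precision at which the constant falls from $1/\kappa$ to 3.
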